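\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Short proofs of some ordering results for second-largest order statistics from heterogeneous exponentiated location-scale samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
A $2$-out-of-$n$ system fails at the second-largest of its component lifetimes. Das and Kayal (2021) compared two such systems with independent exponentiated location-scale components having a common location and shape. They showed that weak supermajorization of the scale vectors gives the usual stochastic order, provided the baseline reversed hazard rate $\tilde r_b$ is such that $w^2\tilde r_b(w)$ increases on $(0,\infty)$. We prove this theorem using only tangent line inequalities and one summation by parts. The distribution function of the system is not differentiated, and no result on Schur-convexity is used. The same argument handles heterogeneous shapes with a common location and scale, and also samples sharing an Archimedean copula with a log-concave generator. A counterexample shows that the extension to two different generators stated by Das and Kayal is false.
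\\\\
\noindent{\bf Keywords:} $2$-out-of-$n$ system; usual stochastic order; weak supermajorization; summation by parts; Archimedean copula.
\\\\
{\bf Mathematics Subject Classification:} 60E15; 90B25.

\section{Introduction}
Stochastic orders make it possible to rank two designs of a system without computing either lifetime distribution in closed form. For $k$-out-of-$n$ systems, this amounts to ranking order statistics. If $X_{1:n}\le\cdots\le X_{n:n}$ are the ordered lifetimes of the components, then a system that needs two working components survives until $X_{n-1:n}$. A natural question is how heterogeneity among the components affects this time.

The basic result is due to \citet{pledger1971}. For independent components, they proved that the reliability of a $k$-out-of-$n$ system is Schur-convex in the cumulative hazards. \citet{khaledi2011} studied the scale model. Under Archimedean dependence, \citet{fang2016} treated the second-largest order statistic for proportional reversed hazards, while \citet{li2016} and \citet{lv2024} treated the second-smallest for scale and semi-parametric models, respectively. More general systems are considered by \citet{arab2026} and \citet{torrado2026}.

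\citet{das2021} worked with the exponentiated location-scale model, in which $X_i$ has distribution function
\begin{equation}\label{model}
F_{X_i}(x)=\left[F_b\left(\frac{x-\lambda_i}{\theta_i}\right)\right]^{\alpha_i},\qquad x>\lambda_i,
\end{equation}
with positive parameters and a baseline distribution function $F_b$ whose reversed hazard rate is $\tilde r_b$. We take their Theorem 3.1 as the main theorem, since their other results on the usual stochastic order are modelled on it. It concerns independent components with a common location and shape, and assumes that $w^2\tilde r_b(w)$ is increasing in $w>0$. The conclusion is that the system with the weakly supermajorized scale vector is the more reliable one.

We know of two earlier routes to this theorem, and both pass through Schur-convexity. \citet{das2021} compute the partial derivatives of the distribution function of $X_{n-1:n}$, find their signs and compare them in pairs. They then apply a differential criterion for Schur-convexity, followed by Theorem 3.A.8 of \citet{marshall2011} to reach weak majorization. Alternatively, the theorem of \citet{pledger1971} can be combined with the preservation of weak supermajorization under increasing concave maps and with Theorem 3.A.8. This second route covers every order statistic, but it only moves the verification of Schur-convexity into a cited theorem.

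Here we subtract the two distribution functions and bound the difference from below by an explicit nonnegative sum. The whole proof consists of the summation by parts (\ref{abel}), a check that one function of one variable is concave, and the estimate (\ref{chain}). It relies on no cited result. The ingredients are classical. The logarithmic coordinates are those of Pledger and Proschan, and adding a deficit to the largest coordinate is a standard device for weak majorization \citep[Chapter 5]{marshall2011}. Our contribution is to combine them into a direct estimate for the second-largest order statistic.

Section 2 contains the definitions and the only lemma. In Subsection 3.1 we prove the main theorem, and then Theorems 3.3 and 3.4 of \citet{das2021}. In Subsection 3.2 we prove their Theorems 3.10 and 3.12, which assume a common log-concave Archimedean generator. Along the way we explain why their other seven theorems are not reproved: Theorem 3.8 is false, and no baseline satisfies the printed hypotheses of the remaining six. Section 4 gives concluding remarks.

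We assume throughout that $n\ge2$ and that $F_b$ is absolutely continuous with $F_b(0)=0$. Monotonicity need not be strict. For a convex or concave function, a prime means the right derivative.

\section{Background}
We fix notation and prove the elementary inequality used in Section 3.

\subsection{Stochastic orderings}
For a lifetime $X$ with density $f_X$ and distribution function $F_X$, the reversed hazard rate is $\tilde r_X=f_X/F_X$. It is defined where $F_X>0$, so a condition on $\tilde r_b(w)$ for all $w>0$ presupposes that $F_b>0$ on $(0,\infty)$.
\begin{definition}
We write $X\le_{st}Y$ (usual stochastic order) if $F_X(x)\ge F_Y(x)$ for all $x$. For lifetimes with the same left endpoint, we write $X\le_{rh}Y$ (reversed hazard rate order) if $\tilde r_X\le\tilde r_Y$ to the right of that endpoint.
\end{definition}
The standard reference for these orders is \citet{shaked2007}.

\subsection{Majorization and related orders}
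Let $a_{1:n}\le\cdots\le a_{n:n}$ be the ordered coordinates of $\bm a\in\mathbb R^n$, and let $\bm 1_n=(1,\ldots,1)$.
\begin{definition}
The vector $\bm a$ weakly supermajorizes $\bm b$, written $\bm a\succeq^w\bm b$, if $\sum_{i=1}^k a_{i:n}\le\sum_{i=1}^k b_{i:n}$ for $k=1,\ldots,n$. If in addition the two totals are equal, then $\bm a$ majorizes $\bm b$, written $\bm a\succeq^m\bm b$.
\end{definition}
The next lemma is a weighted form of the inequalities of Tomi\'c, Weyl and Karamata; see \citet{marshall2011}. Its proof is the classical one, as in \citet{fuchs1947}.
\begin{lemma}\label{lem}
Let $\bm a\succeq^w\bm b$, with both vectors arranged increasingly. Let $g$ be increasing and concave on an open interval containing their coordinates. Then
\[
\sum_{i=1}^n c_i\,[g(b_i)-g(a_i)]\ge0\qquad\text{whenever } c_1\ge\cdots\ge c_n\ge0 .
\]
If $\bm a\succeq^m\bm b$ and all $c_i=1$, then $g$ need not be increasing.
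\end{lemma}
\begin{proof}
Put $m_i=c_i\,g'(b_i)$ and $m_{n+1}=0$, so that $m_1\ge\cdots\ge m_{n+1}$. Since $g$ lies below its tangent at $b_i$,
\begin{equation}\label{abel}
\sum_{i=1}^n c_i\,[g(b_i)-g(a_i)]\ge\sum_{i=1}^n m_i(b_i-a_i)=\sum_{k=1}^n(m_k-m_{k+1})\sum_{i=1}^k(b_i-a_i)\ge0 .
\end{equation}
In the last assertion $m_n$ may be negative, but the term $k=n$ vanishes.
\end{proof}

\subsection{Copula}
A random vector $\bm X$ has an Archimedean copula with generator $\psi$ if
\[
P(X_1\le x_1,\ldots,X_n\le x_n)=\psi\Big(\sum_{i=1}^n\phi(F_{X_i}(x_i))\Big).
\]
Here $\psi:[0,\infty]\to[0,1]$ decreases continuously from $1$ to $0$, strictly while it is positive, and $\phi(p)=\inf\{z:\psi(z)\le p\}$. Generators are $n$-monotone \citep{mcneil2009}; of this property we need only convexity. Independence corresponds to $\psi(z)=e^{-z}$.

\section{Comparison results}
We write $\bm X\sim\mathbb{ELS}(\bm\lambda,\bm\theta,\bm\alpha;F_b)$ when the components are independent with marginals (\ref{model}). If they are instead coupled by the generator $\psi$, we write $\bm X\sim\mathbb{ELS}(\bm\lambda,\bm\theta,\bm\alpha;F_b,\psi)$.

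\subsection{Independent lifetimes}
We begin with Theorem 3.1 of \citet{das2021}. Their assumption that the scale vectors are ordered is not needed.
\begin{theorem}\label{main}
Let $\bm X\sim\mathbb{ELS}(\lambda\bm1_n,\bm\theta,\alpha\bm1_n;F_b)$ and $\bm Y\sim\mathbb{ELS}(\lambda\bm1_n,\bm\delta,\alpha\bm1_n;F_b)$. If $w^2\tilde r_b(w)$ is increasing in $w>0$ and $\bm\theta\succeq^w\bm\delta$, then $X_{n-1:n}\le_{st}Y_{n-1:n}$.
\end{theorem}
\begin{proof}
Relabel the components so that $\bm\theta$ and $\bm\delta$ are arranged increasingly. Both distribution functions vanish for $x\le\lambda$, so fix $t=x-\lambda>0$. The function
\begin{equation}\label{g}
g(y)=-\alpha\log F_b(t/y)=\frac{\alpha}{t}\int_0^y (t/z)^2\,\tilde r_b(t/z)\,dz,\qquad y>0,
\end{equation}
is nonnegative, increasing and concave, because the integrand is nonnegative and decreasing. Put $u_i=g(\theta_i)$ and $v_i=g(\delta_i)$, with sums $U$ and $V$. Lemma \ref{lem} with $c_i=1$ gives $s:=V-U\ge0$.

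We have $P(X_i\le x)=e^{-u_i}$, and $X_{n-1:n}\le x$ means that at most one $X_i$ exceeds $x$. Hence
\[
F_{X_{n-1:n}}(x)=e^{-U}\Big[1+\sum_{i=1}^n(e^{u_i}-1)\Big]=e^{-U}\Big[e^{u_n}+\sum_{i<n}(e^{u_i}-1)\Big],
\]
and likewise for $\bm Y$. Now use $e^s(e^{u_i}-1)\ge e^{u_i}-1$, then $e^a-e^b\ge e^b(a-b)$, and then $u_n+s-v_n=\sum_{i<n}(v_i-u_i)$. This gives
\begin{align}
e^{V}\big[F_{X_{n-1:n}}(x)-F_{Y_{n-1:n}}(x)\big]
&\ge (e^{u_n+s}-e^{v_n})+\sum_{i<n}(e^{u_i}-e^{v_i})\nonumber\\
&\ge e^{v_n}(u_n+s-v_n)+\sum_{i<n}e^{v_i}(u_i-v_i)\nonumber\\
&=\sum_{i=1}^n(e^{v_n}-e^{v_i})(v_i-u_i).\label{chain}
\end{align}
The weights $c_i=e^{v_n}-e^{v_i}$ are nonnegative and decreasing in $i$, so the last sum is nonnegative by Lemma \ref{lem}.
\end{proof}

\begin{example}\label{ex}
For $F_b(w)=w/(1+w)$, the function $w^2\tilde r_b(w)=w/(1+w)$ is increasing. Take $\alpha=1$, $\bm\theta=(1,4,4)$ and $\bm\delta=(3,3,3)$. For $t>0$, the theorem reads
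\[
F_{X_{2:3}}(\lambda+t)=\frac{t^2(t+9)}{(t+1)(t+4)^2}\ge\frac{t^2(t+9)}{(t+3)^3}=F_{Y_{2:3}}(\lambda+t).
\]
\end{example}

Some examples of \citet{das2021} use baselines with bounded support $(0,w_0)$, for which $w^2\tilde r_b(w)$ increases only on the support. In that case $g$ is concave on $(t/w_0,\infty)$, and our proof gives the inequality for $x<\lambda+w_0\theta_{1:n}$. The stochastic order itself can fail.
\begin{counterexample}\label{cex1}
Keep the parameters of Example \ref{ex}, but let $F_b$ be uniform on $(0,1)$. On this interval, both $w\tilde r_b(w)=1$ and $w^2\tilde r_b(w)=w$ are increasing. Nevertheless, $F_{X_{2:3}}(\lambda+3)=15/16<1=F_{Y_{2:3}}(\lambda+3)$.
\end{counterexample}

After (\ref{g}), the proof of Theorem \ref{main} used only that $g$ is nonnegative, increasing and concave. A linear $g$ gives Theorem 3.3 of \citet{das2021}.
\begin{theorem}\label{shape}
Let $\bm X\sim\mathbb{ELS}(\lambda\bm1_n,\theta\bm1_n,\bm\alpha;F_b)$ and $\bm Y\sim\mathbb{ELS}(\lambda\bm1_n,\theta\bm1_n,\bm\beta;F_b)$. If $\bm\alpha\succeq^w\bm\beta$, then $X_{n-1:n}\le_{st}Y_{n-1:n}$.
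\end{theorem}
\begin{proof}
Arrange $\bm\alpha$ and $\bm\beta$ increasingly, and put $p=F_b((x-\lambda)/\theta)$. If $p=0$, both distribution functions vanish at $x$. Otherwise the proof of Theorem \ref{main} applies with $g(y)=-y\log p$, $u_i=g(\alpha_i)$ and $v_i=g(\beta_i)$.
\end{proof}

The lemma also yields their Theorem 3.4, on the reversed hazard rate order. Let $h=1/F_b-1$, which is the ratio of the baseline reversed hazard rate to the baseline hazard rate. Since $h$ is always decreasing, the hypothesis below is their condition (C1).
\begin{theorem}\label{rh}
Let $\bm X\sim\mathbb{ELS}(\lambda\bm1_n,\bm\theta,\bm1_n;F_b)$ and $\bm Y\sim\mathbb{ELS}(\lambda\bm1_n,\bm\delta,\bm1_n;F_b)$. Suppose that $w^2[w\tilde r_b(w)]'$, $w^2[wh'(w)]'$ and $w^2h'(w)$ exist and are decreasing in $w>0$. If $\bm\theta\succeq^m\bm\delta$, then $X_{n-1:n}\le_{rh}Y_{n-1:n}$.
\end{theorem}
\begin{proof}
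With $t=x-\lambda>0$ and $w_i=t/\theta_i$, we have $F_{X_{n-1:n}}(x)=[1+\sum_i h(w_i)]\prod_iF_b(w_i)$. Therefore
\[
t\,\tilde r_{X_{n-1:n}}(x)=\sum_{i}w_i\tilde r_b(w_i)+\frac{\sum_i w_ih'(w_i)}{1+\sum_ih(w_i)} .
\]
The derivative of $y\mapsto f(t/y)$ is $-w^2f'(w)/t$, where $w=t/y$. By hypothesis, the terms of all three sums are thus concave in $\theta_i$. By the last assertion of Lemma \ref{lem}, each sum increases when $\bm\theta$ is replaced by $\bm\delta$. The numerator of the fraction stays nonpositive and its denominator stays positive, so the fraction increases too.
\end{proof}

\begin{remark}
No baseline satisfies the printed hypotheses of the following six theorems of \citet{das2021}.
\begin{itemize}
\item[(i)] Theorems 3.2, 3.9 and 3.11 assume that $w\tilde r_b(w)$ increases in $w>0$. This forces $\tilde r_b(w)\ge c/w$ for some $c>0$ and all large $w$, whereas $\int_w^\infty\tilde r_b=-\log F_b(w)$ is finite. If the assumption is imposed only on the support, Counterexample \ref{cex1} refutes the conclusions.
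\item[(ii)] Theorem 3.5 assumes that $h$ is convex and $h''$ is increasing. Then $h''$, and hence $h$, is bounded near the left endpoint of the support. But $h=1/F_b-1$ tends to infinity there.
\item[(iii)] Theorems 3.6 and 3.7 assume that both $w\tilde r_b(w)$ and $wh'(w)$ decrease. Choose $w_1<w_2$ with $h'(w_1)<0$ and $0<F_b(w_1)<F_b(w_2)<1$. The identity $w\tilde r_b(w)=-wh'(w)F_b(w)$ then gives $w_1\tilde r_b(w_1)<w_2\tilde r_b(w_2)$, a contradiction.
\end{itemize}
\end{remark}

\subsection{Dependent lifetimes}
The estimate (\ref{chain}) carries over when the exponential function is replaced by a generator. This gives Theorems 3.10 and 3.12 of \citet{das2021}, whose condition that $\psi/\psi'$ be increasing says that $\psi$ is log-concave. Part (ii) below is essentially due to \citet{fang2016}.
\begin{theorem}\label{dep}
Let $\bm X\sim\mathbb{ELS}(\lambda\bm1_n,\bm\theta,\bm\alpha;F_b,\psi)$ and $\bm Y\sim\mathbb{ELS}(\lambda\bm1_n,\bm\delta,\bm\beta;F_b,\psi)$, with a common log-concave generator $\psi$. Then $X_{n-1:n}\le_{st}Y_{n-1:n}$ in each of the following cases:
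\begin{itemize}
\item[(i)] $\bm\alpha=\bm\beta=\alpha\bm1_n$, $\bm\theta\succeq^w\bm\delta$, and $w^2\tilde r_b(w)$ is increasing in $w>0$;
\item[(ii)] $\bm\theta=\bm\delta=\theta\bm1_n$ and $\bm\alpha\succeq^w\bm\beta$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $(\bm a,\bm b)$ be $(\bm\theta,\bm\delta)$ in case (i) and $(\bm\alpha,\bm\beta)$ in case (ii). The copula is symmetric, so both vectors may be arranged increasingly. At a given $x$, the marginal distribution functions are either all zero or all positive, and only the latter case needs proof. Take $g$ from the proof of Theorem \ref{main} or Theorem \ref{shape}, respectively.

The map $z\mapsto\phi(e^{-z})$ is the inverse of the increasing convex function $-\log\psi$, so it is increasing and concave. Thus $\gamma=\phi(e^{-g})$ is nonnegative, increasing and concave. Put $u_i=\gamma(a_i)$ and $v_i=\gamma(b_i)$, with sums $U$ and $V$. Lemma \ref{lem} gives $U\le V$.

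The event $X_{n-1:n}\le x$ occurs when none of $X_1,\ldots,X_{n-1}$ exceeds $x$, or when one of them is the only component to exceed $x$. Hence
\[
F_{X_{n-1:n}}(x)=\psi(U-u_n)+\sum_{i<n}\big[\psi(U-u_i)-\psi(U)\big],
\]
and likewise for $\bm Y$. Convexity gives $\psi(U-u_i)-\psi(U)\ge\psi(V-u_i)-\psi(V)$. It also gives $\psi(a)-\psi(b)\ge\psi'(b)(a-b)$ for $a,b\ge0$, where $\psi'(0)$ is finite because $-\log\psi$ is increasing and convex. Therefore
\begin{align*}
F_{X_{n-1:n}}(x)-F_{Y_{n-1:n}}(x)
&\ge\psi(U-u_n)-\psi(V-v_n)+\sum_{i<n}\big[\psi(V-u_i)-\psi(V-v_i)\big]\\
&\ge\sum_{i=1}^n\big[\psi'(V-v_i)-\psi'(V-v_n)\big](v_i-u_i).
\end{align*}
Since $\psi'$ is increasing, the weights in the last sum are nonnegative and decreasing in $i$. The sum is nonnegative by Lemma \ref{lem}.
\end{proof}

Theorem 3.8 of \citet{das2021} asserts that case (i) extends to different generators $\psi_1$ for $\bm X$ and $\psi_2$ for $\bm Y$, if one of them is log-concave and $\phi_2\circ\psi_1$ is sub-additive. Its second part asserts the reverse order when $\bm\delta\succeq^w\bm\theta$ and $\phi_2\circ\psi_1$ is super-additive. Both parts fail even for identical marginals, because pointwise ordered copulas need not give ordered second-largest order statistics.
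\begin{counterexample}
Let $n=3$, $F_b(w)=w/(1+w)$, $\alpha=1$ and $\bm\theta=\bm\delta=\bm1_3$. Take the Clayton generator $\psi_1(z)=(1+z)^{-1}$ and the log-concave generator $\psi_2(z)=e^{-z}$. Then $\phi_2\circ\psi_1(z)=\log(1+z)$ is sub-additive. At $x=\lambda+3$, every marginal distribution function equals $3/4$, and
\[
F_{X_{2:3}}(x)=3\psi_1(2/3)-2\psi_1(1)=\frac45<\frac{27}{32}=3\Big(\frac34\Big)^2-2\Big(\frac34\Big)^3=F_{Y_{2:3}}(x).
\]
So $X_{2:3}\le_{st}Y_{2:3}$ does not hold. Exchanging the generators makes $\phi_2\circ\psi_1(z)=e^z-1$ super-additive, and the same numbers refute the second part.
\end{counterexample}

\section{Conclusion}
When $w^2\tilde r_b(w)$ increases on $(0,\infty)$, the negative logarithm of a component's distribution function is increasing and concave in its scale. For independent components with a common location and shape, tangent lines and summation by parts then compare the second-largest order statistics under weak supermajorization. The proof also supplies the explicit lower bound (\ref{chain}) for the gap between their distribution functions, and it extends to a common log-concave Archimedean generator. It uses the particular form of the distribution of $X_{n-1:n}$, and we make no claim for other order statistics.

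\end{document}
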